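\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exm}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\NSE}{\mathrm{NSE}}
\newcommand{\ON}{\mathrm{ON}}
\newcommand{\OFF}{\mathrm{OFF}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{Finite-Sample Worst-Case Error Analysis of the $\ell_2$-LASSO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_2$-LASSO estimates a structured signal $x_0\in\R^n$ from noisy measurements $y=Ax_0+\sigma z\in\R^m$ by minimizing $\|y-Ax\|_2+\la f(x)$. For Gaussian $A$ and $z$, its normalized squared error (NSE) is known precisely in the large system limit, and small noise has been conjectured to be the worst case. We prove a worst-case law with no limit and no unspecified constant. For every convex $f$, all $\la$ and $\sigma$, and all dimensions with $m\ge2$, the product of $\NSE/(1+\NSE)$ with an independent $\chi^2_{m-1}$ variable is stochastically dominated by the squared distance from a standard Gaussian vector to $\la\partial f(x_0)$. In the usual operating range, the same product with $\chi^2_{m+1}$ attains that distribution as $\sigma\to0$, up to an exponentially small error in total variation. For the $\ell_1$, $\ell_{1,2}$ and nuclear norms, the NSE is moreover stochastically decreasing in $\sigma$, at every size and every $\la$. This proves a conjecture of Thrampoulidis, Panahi, Guo and Hassibi. For general $f$ the monotonicity can fail, although the worst-case law holds.
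\end{abstract}

\section{Introduction}

\subsection{Motivation}
Given measurements $y=Ax_0+\sigma z\in\R^m$ of a signal $x_0\in\R^n$, and a convex function $f$ that promotes its structure, the $\ell_2$-LASSO, or square-root LASSO \cite{BCW}, returns
\begin{equation}\label{eq:lasso}
\hat x:=\arg\min_x\ \|y-Ax\|_2+\la f(x).
\end{equation}
Let $A$, $z$ and an auxiliary vector $h\in\R^n$ have i.i.d.\ standard normal entries, and put
\[
\NSE(\sigma):=\|\hat x-x_0\|_2^2/\sigma^2,\qquad D:=\E\dist^2(h,\la\partial f(x_0)).
\]
For large problems, vanishing noise and a suitable range of $\la$, the NSE concentrates at $D/(m-D)$ \cite{OTH}. The formula is useful because $D$ depends on the structure of $x_0$, such as its sparsity or rank, and not on its amplitudes.

Two things stand between this formula and a guarantee. The first is the noise level. That $\sigma\to0$ is the worst case was conjectured in \cite{OTH}, and again in \cite{TPGH} for $f=\|\cdot\|_1$ over a wider range of $\la$. The second is the problem size. The simulations of \cite{TPGH} match the asymptotic predictions at $m=150$, where the available concentration bounds say little. We ask what is true at a given size and a given noise level.

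\subsection{Contribution}
Our main result (Theorem~\ref{thm:main}) is the stochastic inequality
\begin{equation}\label{eq:law}
\chi^2_{m-1}\cdot\frac{\NSE(\sigma)}{1+\NSE(\sigma)}\ \preceq\ \dist^2(h,\la\partial f(x_0)),
\end{equation}
where the chi-square variable is independent of $(A,z)$. It holds for every convex $f$, all $\la,\sigma>0$, all $n$ and all $m\ge2$. Replacing the chi-square variable and the squared distance by their means gives $\NSE\le D/(m-1-D)$. Thus \eqref{eq:law} is the conjectured bound, stated for the whole distribution.

The law is sharp to within two degrees of freedom. As $\sigma\to0$, the left side with $\chi^2_{m+1}$ in place of $\chi^2_{m-1}$ has the distribution of the right side, up to an explicit error in total variation (Theorem~\ref{thm:sharp}). In the operating range of \cite{OTH} this error is exponentially small in $m$.

We also settle the conjecture that $\sigma\to0$ is literally the worst case. For the $\ell_1$, $\ell_{1,2}$ and nuclear norms, $\NSE(\sigma)$ is stochastically decreasing in $\sigma$ at every size (Theorem~\ref{thm:mono}). This includes small $\la$, where \eqref{eq:lasso} interpolates the data. For general $f$ the statement is false (Example~\ref{ex}), so \eqref{eq:law} cannot be obtained from monotonicity.

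We do not use Gordon's inequality. We show instead that the error is controlled by the part of the noise orthogonal to the residual. That part is bounded, for all $\sigma$ at once, through the optimal cost of a linearized program. We then compare the Laplace transforms of this bound and of the Gaussian distance exactly.

\subsection{Relevant Literature}
Precise error formulae for the LASSO were first obtained by approximate message passing \cite{DMM,BM}. Stojnic \cite{Sto} derived them from Gordon's comparison inequality \cite{Gor}, and his method was extended to general regularizers in \cite{OTH} and to all noise levels in \cite{TPGH,TAH}. Small noise was shown to be the worst case for proximal denoising \cite{OH} and, asymptotically, for the constrained LASSO \cite{Sto,OTH}. Non-asymptotic versions of the precise theory \cite{MM,CMW} concern the $\ell_1$ penalty with squared loss and involve unspecified constants. The optimistic rates of \cite{ZKSS} are explicit and uniform over predictors, but do not describe the fluctuations of the error.

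The closest earlier guarantee for \eqref{eq:lasso} is \cite[Thm.~3.1]{TOH}. With probability $1-5e^{-t^2/32}$, it bounds $\sqrt{\NSE}$ by $2(\|z\|/\sqrt m)(\sqrt D+t)/(\sqrt{m-1}-\sqrt D-t)$. It allows arbitrary noise, which we do not, but it misses the precise formula by a factor that is at least $2$ and is unbounded near the phase transition.

Several of our tools have precedents. The Kac--Rice formula and changes of variables through optimality conditions have been applied to convex programs with a fixed design \cite{TLT,Tian}. When $\partial f(x_0)$ is a cone, Theorem~\ref{thm:cost} below follows from the conic Steiner formula \cite{MT} and the random projection formula for intrinsic volumes (see \cite{ALW}); its content is the passage from cones to all convex sets. Identity \eqref{eq:wishart} is the rank-one argument of \cite{MSS}, and the matrices $N_k$ below are the Newton tensors of \cite{Rei}.

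\section{Analysis}

\subsection{Problem Setup}
We write $\|\cdot\|$ for the Euclidean norm, $\varphi_n$ for the standard normal density on $\R^n$, and $\varphi=\varphi_1$. The symbol $\chi_k$ denotes a chi variable with $k$ degrees of freedom, independent of everything else. We write $X\preceq Y$ if $\Pro(X>t)\le\Pro(Y>t)$ for all $t$. The coefficient of $\xi^k$ in a polynomial $P$ is $[\xi^k]P$, the falling factorial is $(\ell)_j$, and $a_\pm=\max(\pm a,0)$. We assume that
\begin{itemize}
\item $m\ge2$, $n\ge1$, and the entries of $A$, $z$ and $h$ are i.i.d.\ standard normal;
\item $f:\R^n\to\R\cup\{\infty\}$ is closed and convex, and $S:=\la\partial f(x_0)$ is nonempty.
\end{itemize}
If \eqref{eq:lasso} has several solutions we take the one of least norm, and if it has none we set $\NSE=\infty$. Let
\[
\Theta(\sigma):=\frac{\NSE(\sigma)}{1+\NSE(\sigma)}\in[0,1],\qquad v_h:=h-\Pi_S(h),
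\]
where $\Pi_S$ is the projection onto $S$. Thus $\|v_h\|=\dist(h,S)$. The model of \cite{TPGH} becomes ours, with the same $\la$, after multiplication by $\sqrt m$.

In the variable $w=(x-x_0)/\sigma$, program \eqref{eq:lasso} minimizes
\[
\Phi_F(w):=\|z-Aw\|+F(w),\qquad F=F_\sigma(w):=\frac{\la}{\sigma}\big(f(x_0+\sigma w)-f(x_0)\big).
\]
Put $V(F):=\inf\Phi_F$. The support function $F_0(w):=\sup_{s\in S}s^Tw$ satisfies $F_0\le F_\sigma$. If $f$ is finite, then $F_\sigma\downarrow F_0$ as $\sigma\downarrow0$.

\subsection{Preliminaries}
Let $w$ minimize $\Phi_F$, with $F$ smooth near $w$. Write $s=\nabla F(w)$, $H=\nabla^2F(w)$ and $q=(1+\|w\|^2)^{1/2}$. The optimality conditions are
\begin{equation}\label{eq:kkt}
z-Aw=\rho u,\qquad \beta A^Tu=s,\qquad \|u\|=1.
\end{equation}
Borrowing the names of the regions in \cite{OTH}, we call the solution $\ON$ if $\rho>0$ and $\beta=1$, and $\OFF$ if $\rho=0$ and $0<\beta<1$. Let $B\in\R^{(m-1)\times n}$ express the component of $A$ orthogonal to $u$ in an orthonormal basis of $u^\perp$. Then $A^TA=ss^T/\beta^2+B^TB$. Let $\Pro_w$ be the law under which the rows of $B$ are i.i.d.\ $\mathcal N(0,\Sigma)$, where $\Sigma=(I+ww^T)^{-1}$.

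\begin{lem}\label{lem:KR}
Let $F$ be finite and convex, and smooth on an open set $\Omega$ that contains at most one zero of $\nabla F$. Almost surely, a minimizer in $\Omega$ is the only minimizer, is $\ON$ or $\OFF$, and solves \eqref{eq:kkt} nondegenerately. On these two events, the laws of $(w,\rho,B^TB)$ and $(w,\beta,B^TB)$ are given by
\begin{align}
&c_m\,\rho^{m-1}q^{1-m}\varphi_n(s)\,\varphi(\rho+s^Tw)\,\det(H+B^TB/\rho)\;d\rho\,dw\,d\Pro_w,\label{eq:on}\\
&c_m\,\beta^{m-1-n}q^{1-m}\varphi_n(s/\beta)\,\varphi(s^Tw/\beta)\,[t^m]\det(H+tA^TA)\;d\beta\,dw\,d\Pro_w,\label{eq:off}
\end{align}
where $c_m=2\pi^{m/2}(2\pi)^{-(m-1)/2}/\Gamma(m/2)$.
\end{lem}

\begin{proof}
We use the following finite-dimensional form of the Kac--Rice formula, which is a consequence of Sard's theorem and the coarea formula (see \cite[Ch.~6]{AW}). Let $G$ be a standard Gaussian vector. Let $\Psi(\omega,G)\in\R^d$ be smooth, with $\omega$ in an open subset of $\R^d$, and affine and onto in $G$ for every $\omega$. Then almost surely all zeros of $\Psi(\cdot,G)$ are nondegenerate, and for measurable $g\ge0$,
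\[
\E\sum_{\omega:\Psi=0}g(\omega,G)=\int p_\omega(0)\,\E\big[g\,|\det\partial_\omega\Psi|\ \big|\ \Psi(\omega,G)=0\big]\,d\omega,
\]
where $p_\omega$ is the density of $\Psi(\omega,G)$. Apply this, for $w\in\Omega$ and nonzero $r,p\in\R^m$, to
\[
(w,r)\mapsto\big(\nabla F(w)-A^Tr/\|r\|,\ r+Aw-z\big),\qquad
(w,p)\mapsto\big(\nabla F(w)-A^Tp,\ Aw-z\big).
\]
Write $r=\rho u$ and $p=\beta u$. By Schur complements, the Jacobians are $\det(H+B^TB/\rho)$ and $\lim_{\eps\to0}\eps^m\det(H+A^TA/\eps)$.

Rotate $u$ to the first coordinate vector. The equations then fix the first row of $A$ at $s/\beta$ and the first entry of $z$ at $\rho+s^Tw/\beta$. They also require $Bw$ to equal the rest of $z$. This last condition contributes the density $(2\pi q^2)^{-(m-1)/2}$ and gives $B$ the law $\Pro_w$. Polar coordinates in $r$ and $p$ yield \eqref{eq:on} and \eqref{eq:off}.

The second formula is valid for all $\beta>0$, so the case $\rho=0$, $\beta=1$ has probability zero. The case $p=0$ requires $Aw=z$ at the zero of $\nabla F$, which also has probability zero. Finally, nondegenerate zeros are isolated, while the saddle points of $p^T(z-Aw)+F(w)$ over $\|p\|\le1$ form a convex set. This gives uniqueness.
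\end{proof}

If $B$ has $\ell$ i.i.d.\ $\mathcal N(0,\Sigma)$ rows and $M$ is any matrix, then
\begin{equation}\label{eq:wishart}
\E\det(M+tB^TB)=\sum_j(\ell)_j\,t^j\,[\xi^j]\det(M+\xi\Sigma).
\end{equation}
Indeed, a determinant is affine in a rank-one perturbation, so each row acts as $1+t\partial_\xi$. Differentiating in $M$ gives the same identity for the adjugate.

We also use a standard fact \cite[Ch.~7]{RW}. Suppose finite convex functions converge pointwise, or closed convex functions epi-converge. If the limit has a unique minimizer, their minimizers eventually exist and converge to it. If the limit has none, their minimizers leave every bounded set.

\begin{lem}\label{lem:uniq}
Let $F$ be finite and convex.
\begin{enumerate}
\item[(i)] Almost surely on the event that $\Phi_F$ is coercive, either its minimizer is unique, or all minimizers satisfy $Aw=z$ and $F(w)=\inf F$.
\item[(ii)] If $F$ is the support function of a compact convex set not containing $0$, then $g(A):=\min_{\|\theta\|=1}(\|A\theta\|+F(\theta))$ is almost surely nonzero. Hence almost surely $\Phi_F$ has a unique minimizer $(g>0)$ or is unbounded below $(g<0)$.
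\end{enumerate}
\end{lem}

\begin{proof}
(i) On the open set where $\Phi_F$ is coercive, $V$ is locally Lipschitz in $(A,z)$, hence differentiable almost everywhere. If $w$ is a minimizer, no perturbation $(A+\Delta,z+\Delta w)$ increases $V$. So $\nabla_AV=-(\nabla_zV)w^T$, which determines $w$ unless $\nabla_zV=0$. In that case $V$, being convex in $z$, equals its infimum over $z$, which is $\inf F$.

(ii) The function $g$ is Lipschitz, so $\nabla g=0$ almost everywhere on $\{g=0\}$. Let $g(A)=0$ be attained at $\theta$. If $A\theta\ne0$, then $g((1-\eps)A)\le-\eps\|A\theta\|$. If $A\theta=0$, pick $\theta'$ with $F(\theta')<0$. Then $F(\theta+\eps\theta')\le\eps F(\theta')$, and $\theta+\eps\theta'$ is in the kernel of a matrix $A+O(\eps)$. In neither case can $\nabla g(A)=0$. The last claim follows from (i), as $\inf F=-\infty$.
\end{proof}

\subsection{Introducing a Simpler Optimization}
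The linearized program $\min\Phi_{F_0}$ does not involve $\sigma$. Its optimal cost controls the LASSO error at every noise level, through the variable
\[
Z:=\big(\|z\|^2-V(F_0)_+^2\big)^{1/2}.
\]

\begin{thm}[From error to cost]\label{thm:reduce}
For every $\sigma>0$, we have $\chi^2_{m-1}\Theta(\sigma)\preceq Z^2$.
\end{thm}

\begin{proof}
First let $F$ be smooth and strongly convex, with minimizer $w$ of $\Phi_F$. Let $Y$ be the norm of the component of $z$ orthogonal to $u$. By \eqref{eq:kkt} and convexity,
\[
\beta u^Tz=\rho+s^Tw\ \ge\ \rho+F(w)-F(0)=V(F)-F(0).
\]
Since $0<\beta\le1$, it follows that
\begin{equation}\label{eq:Yup}
Y^2\le\|z\|^2-(V(F)-F(0))_+^2.
\end{equation}

Also by \eqref{eq:kkt}, $Y=\|Bw\|=\|w\|\,\|B\theta\|$, where $\theta=w/\|w\|$. Under $\Pro_w$, the vector $qB\theta$ is standard normal in $\R^{m-1}$ and independent of the restriction of $B$ to $\theta^\perp$. In a basis that begins with $\theta$, this vector enters only the first row and column of the matrices in \eqref{eq:on} and \eqref{eq:off}. So each Jacobian is a nonnegative polynomial of degree at most two in $B\theta$. Averaging over the rest of $B$ makes it rotation invariant, hence equal to
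\begin{equation}\label{eq:mix}
\alpha_0+\alpha_1\|B\theta\|^2,\qquad \alpha_0,\alpha_1\ge0.
\end{equation}
Given $(w,\rho,\beta)$, the law of $q\|B\theta\|$ is therefore a mixture of $\chi_{m-1}$ and $\chi_{m+1}$. Hence $\chi_{m-1}\|w\|/q\preceq Y$, and we combine this with \eqref{eq:Yup}.

For general $f$, take for $F$ a mollified Moreau envelope of $F_\sigma$, plus $\delta\|x_0+\sigma w\|^2$. Remove the mollification, then the envelope, and then let $\delta\to0$. At each step the optimal cost and $F(0)$ converge. The minimizers converge in the first two steps. In the last they tend to the solution for which $\hat x$ has least norm, or to infinity if there is no solution. Stochastic order survives these limits, so $\chi_{m-1}^2\Theta(\sigma)\preceq\|z\|^2-V(F_\sigma)_+^2$. Finally, $V(F_\sigma)\ge V(F_0)$.
\end{proof}

\subsection{Analyzing the Linearized Optimization}

\begin{thm}[Linearized cost]\label{thm:cost}
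For every nonempty closed convex set $S$, we have $Z\preceq\dist(h,S)$.
\end{thm}

The proof occupies this subsection.

\subsubsection{Smoothing}
Shrinking $S$ increases $Z$, so by exhaustion we may take $S$ compact. A compact convex set is a Hausdorff limit of convex bodies whose support functions are smooth off the origin \cite[Sec.~3.4]{Sch}. By adding small balls we can keep the origin off their boundaries. The cost $V$ is an infimum of continuous functions of the set, so $Z$ is lower semicontinuous along such a sequence, while $\dist(h,\cdot)$ is continuous. We may therefore assume that
\begin{equation}\label{eq:smooth}
F:=F_0\text{ is finite, smooth on }\R^n\setminus\{0\},\text{ and }0\notin\partial S.
\end{equation}
Lemma~\ref{lem:KR} then applies with $\Omega=\R^n\setminus\{0\}$. We abbreviate $V=V(F)$.

For $v\ne0$ and a dilation $\mu\ge1$, which is $1$ unless it appears in the formula, we now write
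\[
s=\mu\nabla F(v),\quad H=\mu\nabla^2F(v),\quad r=\|v\|,\quad a=s^Tv=\mu F(v),\quad b=a/r.
\]
Let $s_\perp$ be the component of $s$ orthogonal to $v$. Define $d_k\ge0$ and positive semidefinite $N_k$ by
\[
\det(\xi I+H)=\sum_kd_k\xi^k,\qquad \adj(\xi I+H)=\sum_kN_k\xi^k.
\]
Here $Hv=0$ and $d_0=0$. The function $d_k$ is homogeneous of degree $k-n$ in $v$ and of degree $n-k$ in $\mu$, and $N_k$ has degree $k+1-n$ in $v$. Moreover,
\begin{equation}\label{eq:newton}
N_kH=d_kI-N_{k-1},\quad \tr(N_kH)=(n-k)d_k,\quad N_kv=d_{k+1}v,\quad \dv N_k=0.
\end{equation}
The first three follow from $\adj(M)M=\det(M)I$ and $\tr\adj(\xi I+H)=\partial_\xi\det(\xi I+H)$. The last is the Piola identity for the map $v\mapsto\xi v+s$.

For $h\notin S$ we have $h=v_h+\nabla F(v_h)$. So, apart from its atom at $0$, the vector $v_h$ has density $\sum_kd_k\,\varphi_n(v+s)$. We attach to it an integer label $L$. Set $L=0$ if $v_h=0$, and otherwise let $(v_h,L)$ have the joint density
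\begin{equation}\label{eq:label}
(v,\ell)\ \mapsto\ \sum_{k+i=\ell}d_k\,\frac{e^{-a_-}a_-^i}{i!}\,\varphi_n(v+s).
\end{equation}
Where $a\le0$, this is $e^{-r^2/2}$ times a function homogeneous of degree $\ell-n$ in $v$. Therefore
\begin{equation}\label{eq:chi}
\text{given $L=\ell\ge1$ and $F(v_h)\le0$, the norm $\|v_h\|$ has the law of $\chi_\ell$.}
\end{equation}

\subsubsection{Change of variables}
For a minimizer $w\neq0$ put $\theta=w/\|w\|$, $\tau=\|B\theta\|$ and $v=\tau w$, so that $r=Y$. Since $q^2\tau^2=\tau^2+r^2$, the duplication formula for $\Gamma$ gives
\begin{equation}\label{eq:base}
c_m\,q^{1-m}\,\Pro_w(d\tau)\,dw=\frac{2}{(m-2)!}\,\tau^{m-2-n}e^{-(\tau^2+r^2)/2}\,d\tau\,dv.
\end{equation}
Note that $\nabla^2F(w)=\tau\nabla^2F(v)$. For $c>0$ we have the classical integrals
\begin{equation}\label{eq:ints}
2\int_0^\infty e^{-\tau^2/2}\varphi(c/\tau)\,d\tau=e^{-c},\qquad
2\int_0^\infty \tau^{-2}e^{-\tau^2/2}\varphi(c/\tau)\,d\tau=\frac{e^{-c}}{c}.
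\end{equation}

\subsubsection{Nonzero residual}
Let $\mathcal G$ be the event that either $0$ is the minimizer, in which case we set $v=0$, or the minimizer is $\ON$ and $V>0$.

\begin{lem}\label{lem:good}
Assume \eqref{eq:smooth}. On $\mathcal G$ we have $Z=\|v\|$. For every Borel set $U$,
\[
\Pro(v\in U,\ \mathcal G)=\Pro(\chi_{m+1}w/q\in U,\ \mathcal G)=\Pro(v_h\in U,\ L<m).
\]
\end{lem}

\begin{proof}
The origin is a minimizer exactly when $A^Tz/\|z\|\in S$. This has probability $\Pro(h\in S)$, and then $Z=0$.

In the $\ON$ case $u^Tz=\rho+F(w)=V$, so $Z=Y=\|v\|$ when $V>0$. Since $Hv=0$, a Schur complement writes the Jacobian in \eqref{eq:on} as
\[
\frac{\tau^2}{\rho}\,\det\big(\tau H|_{\theta^\perp}+\tilde B^T\tilde B/\rho\big),
\]
where $\tilde B$ is a standard Gaussian $(m-2)\times(n-1)$ matrix. Thus $\alpha_0=0$ in \eqref{eq:mix}, and $q\tau$ is a $\chi_{m+1}$ variable independent of $(w,\rho)$. This proves the first equality.

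Put $T=\rho\tau$. By \eqref{eq:wishart}, the mean of the Jacobian over $\tilde B$ is $\tau^{n+2}\sum_{k\ge1}(m-2)_{k-1}T^{-k}d_k$. With \eqref{eq:base}, the density of $(v,\tau,T)$ on $\ON$ is
\[
2e^{-(\tau^2+r^2)/2}\,\varphi_n(s)\,\varphi\Big(\frac{T+a}{\tau}\Big)\sum_{k=1}^{m-1}d_k\frac{T^{m-1-k}}{(m-1-k)!}.
\]
Here $V=(T+a)/\tau$, so $V>0$ means $T>a_-$. By \eqref{eq:ints}, integration over $\tau$ turns the factor before the sum into $e^{-T}\varphi_n(v+s)$. Finally,
\[
\int_{a_-}^\infty\frac{T^{m-1-k}e^{-T}}{(m-1-k)!}\,dT=\sum_{i<m-k}\frac{e^{-a_-}a_-^i}{i!},
\]
which matches \eqref{eq:label} summed over $\ell<m$.
\end{proof}

\subsubsection{Zero residual}
For $t\ge0$, $\mu\geq1$ and $k\ge2$ define
\begin{gather*}
\kappa=\sqrt{1+2t(1-\mu^{-2})},\qquad W=\varphi_n(s)\,e^{-(1+2t)r^2/2-\kappa a},\\
O_k=s_\perp^TN_{k-1}s_\perp+\frac{(k-1)\,b\,d_k}{\kappa r}.
\end{gather*}
Let $\mathcal K=\{v:F(v)>0\}$. Since $\|s\|\ge\mu\dist(0,\partial S)$, all integrals below converge absolutely.

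\begin{lem}\label{lem:off}
$\displaystyle \E\big[e^{-tZ^2};\ \OFF,\ V>0\big]=\int_1^\infty\frac{d\mu}{\mu}\int_{\mathcal K}W\,O_m\,dv.$
\end{lem}

\begin{proof}
Put $\mu=1/\beta$ in \eqref{eq:off}. The first row of $A$ is then our dilated $s$. Expand the Jacobian by the Cauchy--Binet formula, in an eigenbasis of $H$ that contains $\theta$. With $H_i$ the eigenvalues of $H$, it equals
\[
(\beta\tau)^{n-m}\sum_{|I|=m,\ I\ni\theta}\Big(\prod_{i\notin I}H_i\Big)\det(A_I)^2,
\]
where $A_I$ consists of the columns indexed by $I$. Given $\tau$, expansion along the column $\theta$ yields
\[
\E\det(A_I)^2=(m-1)!\,b^2+(m-2)!\,\tau^2\|s_{I\setminus\theta}\|^2 .
\]
With \eqref{eq:base}, the law of $(v,\tau,\mu)$ on $\OFF$ is
\[
2e^{-(\tau^2+r^2)/2}\varphi_n(s)\,\varphi(a/\tau)\Big(s_\perp^TN_{m-1}s_\perp+\frac{(m-1)b^2d_m}{\tau^2}\Big)\,d\tau\,dv\,\frac{d\mu}{\mu}.
\]
Here $u^Tz=a/\tau$ and $V=a/(\mu\tau)$. So $V>0$ means $v\in\mathcal K$, and then $Z^2=r^2+(1-\mu^{-2})a^2/\tau^2$. Hence $e^{-tZ^2}\varphi(a/\tau)=e^{-tr^2}\varphi(\kappa a/\tau)$, and \eqref{eq:ints} completes the proof.
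\end{proof}

The same integrals describe the part of the Gaussian law that Lemma~\ref{lem:good} leaves out.

\begin{lem}\label{lem:div}
For $k\ge2$ there is a constant $p_k'\ge0$, independent of $t$, such that
\[
\E\big[e^{-t\|v_h\|^2};\ v_h\in\mathcal K,\ L=k\big]=\int_1^\infty\frac{d\mu}{\mu}\int_{\mathcal K}W\,(O_k-\kappa O_{k+1})\,dv+\frac{p_k'}{(1+2t)^{k/2}}.
\]
\end{lem}

\begin{proof}
The left side is $\int_{\mathcal K}Wd_k\,dv$ at $\mu=1$. We have $\nabla W=-W(Hs+(1+2t)v+\kappa s)$ and $\mu\partial_\mu(\kappa a)=(1+2t)a/\kappa$. So \eqref{eq:newton} gives
\begin{align*}
\dv(WN_ks)&=W\big[(n-k-\|s\|^2)d_k+s^TN_{k-1}s-(1+2t)a\,d_{k+1}-\kappa\,s^TN_ks\big],\\
\mu\partial_\mu(Wd_k)&=W\big[(n-k-\|s\|^2)d_k-(1+2t)a\,d_k/\kappa\big].
\end{align*}
With $\tilde O_k=s^TN_{k-1}s+(1+2t)a\,d_k/\kappa$, subtraction yields
\begin{equation}\label{eq:div}
-\mu\partial_\mu(Wd_k)=W(\tilde O_k-\kappa\tilde O_{k+1})-\dv(WN_ks).
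\end{equation}
Integrate this over $v\in\mathcal K$, and over $\mu\in(1,\infty)$ against $d\mu/\mu$.

We may replace $\tilde O_k$ by $O_k$. Indeed, along a ray,
\[
W\big(\tilde O_k-s_\perp^TN_{k-1}s_\perp\big)=-(b/\kappa)\,d_k\,\partial_rW,
\]
and $r^{n-1}d_k$ is proportional to $r^{k-1}$, so we can integrate by parts in $r$.

It remains to apply the divergence theorem. The flux through a small sphere about the origin is $O(r^k)$. Away from the origin, $\partial\mathcal K$ is empty or a smooth cone with outer normal $-s/\|s\|$. The last term of \eqref{eq:div} therefore contributes $\int_{\partial\mathcal K}W\,s^TN_ks/\|s\|$. On this cone $a=0$, and the radial weight is $r^{n-2}r^{k+1-n}e^{-(1+2t)r^2/2}$. The contribution is thus a nonnegative multiple of $(1+2t)^{-k/2}$.
\end{proof}

\subsubsection{Comparison}
\begin{proof}[Proof of Theorem~\ref{thm:cost}]
Let $\mathcal B$ be the event that $V\le0$ or that no minimizer exists. Up to null sets, the events $\mathcal G$, $\{\OFF,\ V>0\}$ and $\mathcal B$ partition the sample space. Let $\tilde Z=\|z\|$ on $\mathcal B$ and $\tilde Z=Z$ elsewhere, so that $Z\le\tilde Z$. As $F$ is positively homogeneous, $\mathcal B$ is invariant under scaling of $z$, and so is independent of $\|z\|$.

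Sum Lemma~\ref{lem:div} over $k\ge m$, noting that $O_k=0$ for $k>n$. The first terms add up to the integral of Lemma~\ref{lem:off} minus $tR(t)$, where
\[
R(t):=\sum_{k>m}\int_1^\infty\frac{d\mu}{\mu}\int_{\mathcal K}\frac{2(1-\mu^{-2})}{1+\kappa}\,W\,O_k\,dv.
\]
Lemma~\ref{lem:good} matches the event $\mathcal G$ with $\{L<m\}$, and \eqref{eq:chi} handles $\{L\ge m,\ F(v_h)\le0\}$. We obtain
\[
\E e^{-t\tilde Z^2}-\E e^{-t\|v_h\|^2}=tR(t)+\frac{\Pro(\mathcal B)}{(1+2t)^{m/2}}-\sum_{\ell\ge m}\frac{p_\ell}{(1+2t)^{\ell/2}},
\]
with $p_\ell=p_\ell'+\Pro(L=\ell,\ F(v_h)\le0)\ge0$. Setting $t=0$ shows that $\Pro(\mathcal B)=\sum_\ell p_\ell$. Dividing by $t$ now gives
\begin{multline}\label{eq:lap}
\int_0^\infty e^{-tx}\big[\Pro(\tilde Z^2\le x)-\Pro(\|v_h\|^2\le x)\big]dx\\
=R(t)+\sum_{\ell\ge m}p_\ell\int_0^\infty e^{-tx}\big[\Pro(\chi_m^2\le x)-\Pro(\chi_\ell^2\le x)\big]dx.
\end{multline}
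As a function of $t$, $\kappa$ is positive and has a completely monotone derivative. Hence $e^{-\kappa a}$ for $a>0$, $1/\kappa$ and $1/(1+\kappa)$ are completely monotone. So is $R$, being a positive mixture of products of these functions with $e^{-tr^2}$. By Bernstein's theorem, the right side of \eqref{eq:lap} is the Laplace transform of a nonnegative measure. By uniqueness, the bracket on the left is nonnegative. Thus $Z\le\tilde Z\preceq\|v_h\|$.
\end{proof}

\subsection{Varying the Noise Level}
We return to the notation of Lemma~\ref{lem:KR} and absorb $\la$ into $f$. Let $\eta$ be the proximal map of $f$. For $\zeta\in\R^n$ put
\[
w=(\eta(\zeta)-x_0)/\sigma,\qquad s=\zeta-\eta(\zeta),\qquad J=\nabla\eta(\zeta).
\]
The matrix $J$ is symmetric, with eigenvalues $j_i\in[0,1]$. In an eigenbasis of $J$, let
\[
\pi_I=\prod_{i\in I}j_i\prod_{i\notin I}(1-j_i),\qquad
Q=\sum_{|I|=m}\pi_I\Big(\|s_I\|^2\|w_{I^c}\|^2-(s_I^Tw_I)(s_{I^c}^Tw_{I^c})\Big).
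\]

\begin{lem}\label{lem:flux}
Let $f$ be smooth, with Hessian between two positive multiples of $I$. Let $\psi$ be increasing and $C^1$, with $\psi'$ compactly supported. For $0<\sigma_1<\sigma_2$,
\begin{multline}\label{eq:flux}
\E\psi(\NSE(\sigma_1))-\E\psi(\NSE(\sigma_2))\\
\ge 2c_m(m-1)!\int_{\sigma_1}^{\sigma_2}\frac{d\sigma}{\sigma^{m+1}}\int_{\R^n}\int_0^1\psi'(\|w\|^2)\,q^{1-m}\beta^{m-n-3}\varphi_n(s/\beta)\,\varphi(s^Tw/\beta)\,Q\;d\beta\,d\zeta.
\end{multline}
Moreover, $Q$ is a polynomial in $(J,s,w)$.
\end{lem}

\begin{proof}
We have $\sigma\partial_\sigma\nabla F_\sigma(w)=Hw$. By strong convexity the minimizer is locally Lipschitz in $\sigma$, and its derivative satisfies $\|\sigma\dot w\|\le\text{const}\cdot\|w\|$. So we may differentiate under the expectation. By Lemma~\ref{lem:KR} and the implicit function theorem, the Jacobian times $-\sigma w^T\dot w$ equals
\[
w^T\adj(H+B^TB/\rho)Hw\quad\text{on }\ON,\qquad [t^m]\,w^T\adj(H+tA^TA)Hw\quad\text{on }\OFF.
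\]
We average over $B$ with \eqref{eq:wishart}. There we may replace $\Sigma$ by $I$, because $\Sigma-I$ is a multiple of $ww^T$ and $w^T\adj(M+c\,ww^T)=w^T\adj(M)$.

Let $H_i$ be the eigenvalues of $H$. The $\ON$ average is
\[
\sum_j(m-1)_j\,\rho^{-j}\sum_{|I|=j}\Big(\prod_{i\notin I}H_i\Big)\|w_{I^c}\|^2\ \ge\ 0,
\]
and we discard it. The $\OFF$ average is $(m-1)!\,\beta^{-2}\,[t\xi^{m-1}]\,w^T\adj(H+tss^T+\xi I)Hw$. By the Sherman--Morrison formula, the coefficient of $t$ in this polynomial is
\[
\sum_{i\ne j}H_j\,(s_i^2w_j^2-s_iw_is_jw_j)\prod_{l\ne i,j}(H_l+\xi).
\]
Its coefficient of $\xi^{m-1}$ is $Q$ with $\prod_{i\notin I}H_i$ in place of $\pi_I$.

Now change variables from $w$ to $\zeta$. Since $H=\sigma(J^{-1}-I)$ and $dw=\sigma^{-n}\det J\,d\zeta$, we get $\prod_{i\notin I}H_i\,dw=\sigma^{-m}\pi_I\,d\zeta$. This proves \eqref{eq:flux}. The same computation shows that $Q=[t\xi^{m-1}]\,w^T\adj(I-J+tJss^T+\xi J)(I-J)w$.
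\end{proof}

\section{Results}

\subsection{Arbitrary SNR Values}

\begin{thm}[Worst-case law]\label{thm:main}
Let $m\ge2$ and $n\ge1$. Let $f$ be closed and convex with $\partial f(x_0)\ne\emptyset$. For all $\la,\sigma>0$,
\[
\chi^2_{m-1}\cdot\frac{\NSE(\sigma)}{1+\NSE(\sigma)}\ \preceq\ \dist^2(h,\la\partial f(x_0)).
\]
In particular,
\[
\E\,\frac{\NSE(\sigma)}{1+\NSE(\sigma)}\le\frac{D}{m-1}.
\]
If $t>0$ and $(\sqrt D+t)^2<m-2$, then with probability at least $1-e^{-t^2/2}$,
\[
\NSE(\sigma)\le\frac{(\sqrt D+t)^2}{m-2-(\sqrt D+t)^2}.
\]
\end{thm}

\begin{proof}
Combine Theorems~\ref{thm:reduce} and~\ref{thm:cost}. Taking means gives the second claim. For the third, the Gaussian Poincar\'e inequality gives $\E\chi_{m-1}\ge\sqrt{m-2}$. By Jensen's inequality and Gaussian concentration of the $1$-Lipschitz function $\dist(\cdot,S)$,
\[
\E e^{t\sqrt{(m-2)\Theta}}\le\E e^{t\chi_{m-1}\sqrt\Theta}\le\E e^{t\dist(h,S)}\le e^{t\sqrt D+t^2/2}.
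\]
Markov's inequality finishes the proof.
\end{proof}

The theorem places no restriction on $\la$, and $f$ may include convex constraints. For $f=0$ and $n\le m$, the variable $\Theta$ is Beta$(\frac n2,\frac{m-n+1}2)$, so $\chi^2_{m+1}\Theta$ has exactly the law of the right side. The next result shows that this equality is not special to least squares.

\subsection{Asymptotic NSE}
Here we let $\sigma\to0$ with $m$ and $n$ fixed. Assume, as in \cite{OTH}, that $f$ is finite and $x_0$ does not minimize it. By Lemma~\ref{lem:uniq}(ii), almost surely $(\hat x-x_0)/\sigma$ either converges to the unique minimizer $w_0$ of $\Phi_{F_0}$ or escapes to infinity. Define
\[
U_0:=\chi_{m+1}\,\frac{w_0}{\sqrt{1+\|w_0\|^2}}
\]
in the first case, and let $U_0$ be an isolated extra point in the second. Put $C:=\E\,v_h^T\Pi_S(h)$.

\begin{thm}[Small-noise law]\label{thm:sharp}
For $0<\Delta<m$,
\[
d_{\mathrm{TV}}(U_0,v_h)\le e^{-\Delta^2/(4m)}+\Pro\big(\max\{\|v_h\|^2,h^Tv_h\}\ge m-\Delta\big).
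\]
If $n\le m/\delta$ and $\max\{D,D+C\}\le(1-\delta)m$ for some $\delta>0$, then there is $c=c(\delta)>0$ such that $d_{\mathrm{TV}}(U_0,v_h)\le c^{-1}e^{-cm}$ and
\[
\frac{D}{m+1}-c^{-1}e^{-cm}\ \le\ \sup_{\sigma>0}\ \E\,\Theta(\sigma)\ \le\ \frac{D}{m-1}.
\]
\end{thm}

\begin{proof}
Assume \eqref{eq:smooth} first. Lemma~\ref{lem:good} gives $d_{\mathrm{TV}}(U_0,v_h)\le\Pro(L\ge m)$. Let $\xi>1$, and substitute $v\mapsto\xi v$ in the identity $\int\sum_kd_k\varphi_n(v+s)\,dv=\Pro(h\notin S)$. By homogeneity and \eqref{eq:label}, with $a=F(v_h)=h^Tv_h-\|v_h\|^2$,
\[
\E\big[\xi^L\exp\big(-(\xi-1)a_+-\tfrac12(\xi^2-1)\|v_h\|^2\big)\big]=1.
\]
Let $M=\|v_h\|^2+a_+=\max\{\|v_h\|^2,h^Tv_h\}$. Since $\xi-1\le(\xi^2-1)/2$, we get $\E[\xi^Le^{-(\xi^2-1)M/2}]\le1$. The choice $\xi^2=m/(m-\Delta)$ yields
\[
\Pro(L\ge m,\ M<m-\Delta)\le(1-\Delta/m)^{m/2}e^{\Delta/2}\le e^{-\Delta^2/(4m)}.
\]
For general $S$, approximate it by smooth bodies that avoid the origin. By Lemma~\ref{lem:uniq}(ii), the corresponding $U_0$ and $v_h$ converge almost surely. Total variation distance is lower semicontinuous under such limits, and $\Pro(M\ge m-\Delta)$ is upper semicontinuous. This proves the first claim.

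For the second, take $\Delta=\delta m/2$. The functions $\|v_h\|^2$ and $h^Tv_h$ have means $D$ and $D+C$. Because $\dist(0,S)\le\sqrt D+\sqrt n$, they are $O(\sqrt m)$-Lipschitz on the ball of radius $2\sqrt{m+n}$. Projecting $h$ onto this ball changes their laws and means by exponentially small amounts, so Gaussian concentration applies. Finally, $(m+1)\lim_{\sigma\to0}\E\Theta(\sigma)$ is at least the mean of $\|U_0\|^2$ over the event that $w_0$ exists. By an optimal coupling and the Cauchy--Schwarz inequality, this is at least $D-(d_{\mathrm{TV}}\,\E\|v_h\|^4)^{1/2}$.
\end{proof}

The condition $m>\max\{D,D+C\}$ defines the region $\mathcal R_{\ON}$ of \cite{OTH}. In the limit theory of \cite{OTH,TPGH} it is the range $\la_{\mathrm{crit}}<\la<\la_{\max}$.

\subsection{The Worst Noise Level}
Call $f$ a \emph{block nuclear norm} if the coordinates of $x$ can be arranged into matrices $X_1,\dots,X_K$ so that $f(x)=\sum_gc_g\|X_g\|_*$ with $c_g>0$. Blocks of size $1\times1$ give the $\ell_1$ norm, blocks with one row give the $\ell_{1,2}$ norm, and a single block gives the nuclear norm.

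\begin{thm}[Monotonicity]\label{thm:mono}
Suppose that $f$ is a block nuclear norm, or that $m\ge n$ and $f:\R^n\to[0,\infty)$ is convex. For every $x_0$, every $\la>0$ and all $0<\sigma_1<\sigma_2$,
\[
\NSE(\sigma_2)\preceq\NSE(\sigma_1).
\]
\end{thm}

\begin{proof}
In both cases the objective is almost surely coercive. By Lemma~\ref{lem:uniq}(i) the minimizer is almost surely unique: the exceptional case forces $y=0$ for a norm, and $A$ is injective when $m\ge n$.

Absorb $\la$ into $f$. Then $\eta=\nabla P$, where $P$ is the convex conjugate of $f+\frac12\|\cdot\|^2$. With a compactly supported mollifier $k_\eps$, set
\[
P_\eps=(1-2\eps)\,P*k_\eps+\tfrac\eps2\|\cdot\|^2,\qquad f_\eps=P_\eps^*-\tfrac12\|\cdot\|^2 .
\]
Then $f_\eps$ satisfies the hypotheses of Lemma~\ref{lem:flux}, and its proximal map is $\nabla P_\eps$. We have $f_\eps\to f$ pointwise by continuity of conjugation \cite[Thm.~11.34]{RW}, so the left side of \eqref{eq:flux} converges. If $m\ge n$, then $Q=0$ and we are done.

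Let $f$ be a block nuclear norm. As $\eps\to0$, the proximal maps converge locally uniformly, and their Jacobians converge almost everywhere. The factor $\psi'$ confines $\zeta$ to a fixed bounded set. Near the origin $\eta=0$, and $\zeta-\eta(\zeta)$ vanishes only at the origin. So $\|s\|\ge\text{const}\cdot\|\zeta\|$ on that set, uniformly in small $\eps$. Since $|Q|\le\text{const}\cdot\|s\|^2$, the integrand of \eqref{eq:flux} is dominated by a multiple of $\beta^{m-n-1}e^{-c\|\zeta\|^2/\beta^2}$, which is integrable. Thus \eqref{eq:flux} holds for $f$ itself, and it remains to show that its right side is nonnegative.

The map $\eta$ soft-thresholds the singular values of each block. For almost every $\zeta$ we can write $s=e+e'$, where $e$ comes from the singular values above the threshold and $e'$ from those below it. Differentiating $\eta$ along these two directions gives $Je=e$ and $Je'=0$. If $\pi_I>0$, then $I$ contains all indices with $j_i=1$ and none with $j_i=0$. Hence $s_I=e$ and $s_{I^c}=e'$, and
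\[
Q\ \ge\ -(e^Tw)(e'^Tw)\sum_{|I|=m}\pi_I .
\]

Consider the involution $\zeta\mapsto\zeta-2e'$, which reverses the left singular vectors of the small singular values. It preserves Lebesgue measure, because the singular vectors are Haar distributed given the singular values. It fixes $w$, $e$ and $\|s\|$, and it negates $e'$. It also fixes the spectrum of $J$, by orthogonal equivariance of $\eta$, and therefore fixes $\sum_I\pi_I$. Put $\alpha=e^Tw/\beta$ and $\alpha'=e'^Tw/\beta$. After we average over the involution, the lower bound for the integrand is a nonnegative multiple of
\[
\alpha\alpha'\big[\varphi(\alpha-\alpha')-\varphi(\alpha+\alpha')\big]\ \ge\ 0 .\qedhere
\]
\end{proof}

The theorem holds for each $x_0$, and so also for the random sparse signal of \cite{TPGH}. Every quantile of the NSE is therefore largest in the limit $\sigma\to0$, as that paper conjectured. In particular, the small-noise formula \cite[Thm.~3.2]{TPGH} is an upper bound at all noise levels, also for $\la<\la_{\mathrm{crit}}$. Some hypothesis on $f$ is necessary when $m<n$.

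\begin{exm}\label{ex}
Let $2\le m<n$, write $x=(x_1,x')$, and take $x_0=(1,0,\dots,0)$ and $f(x)=\la|x_1|+\|x'\|+x_2^2$. For all small $\la>0$, we have $\E\Theta(1)>\lim_{\sigma\to0}\E\Theta(\sigma)$.
\end{exm}

\begin{proof}
For $\sigma\in\{0,1\}$, as $\la\to0$, the minimizer of $\Phi_{F_\sigma}$ converges almost surely to the unique solution of
\[
\min\ \|w'\|+\sigma w_2^2\quad\text{subject to}\quad Aw=z.
\]
Write $A=(A_1,A')$, and let $\Pi$ project onto $A_1^\perp$. Then $w'$ minimizes this objective over the affine space $\mathcal A=\{w':\Pi A'w'=\Pi z\}$, of dimension $n-m\ge1$, and $w_1=A_1^T(z-A'w')/\|A_1\|^2$. Conditioning on $(A_1,\Pi A',\Pi z)$ shows that $1+\|w\|^2$ has the law of $(1+\|w'\|^2)(1+\chi_1^2/\|A_1\|^2)$.

For $\sigma=0$, $w'$ is the point of least norm in $\mathcal A$. Almost surely $w_2\ne0$ at this point and $w_2$ is not constant on $\mathcal A$. So for $\sigma=1$ the solution is a different point, of strictly larger norm. The strict inequality between the means of $\Theta$ holds in the limit, and hence for small $\la$.
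\end{proof}

\section{Conclusion}
At every size and noise level, the error of the $\ell_2$-LASSO is dominated in distribution by the Gaussian distance to the scaled subdifferential. In the operating range, small noise attains this law up to two degrees of freedom. For the standard norms, small noise is exactly the worst case for every $\la$. Our proofs use Gaussianity of both the matrix and the noise. We do not know whether $\chi^2_{m-1}$ can be replaced by $\chi^2_m$ in \eqref{eq:law}, or what the corresponding law is for a fixed noise vector.

\begin{thebibliography}{99}\small
\bibitem{TPGH} C.~Thrampoulidis, A.~Panahi, D.~Guo and B.~Hassibi, ``Precise error analysis of the $\ell_2$-LASSO,'' ICASSP 2015, arXiv:1502.04977.
\bibitem{OTH} S.~Oymak, C.~Thrampoulidis and B.~Hassibi, ``The squared-error of generalized LASSO: a precise analysis,'' arXiv:1311.0830.
\bibitem{TOH} C.~Thrampoulidis, S.~Oymak and B.~Hassibi, ``Simple error bounds for regularized noisy linear inverse problems,'' ISIT 2014, arXiv:1401.6578.
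\bibitem{BCW} A.~Belloni, V.~Chernozhukov and L.~Wang, ``Square-root lasso: pivotal recovery of sparse signals via conic programming,'' \emph{Biometrika} 98, 2011.
\bibitem{DMM} D.~Donoho, A.~Maleki and A.~Montanari, ``The noise-sensitivity phase transition in compressed sensing,'' \emph{IEEE Trans. Inf. Theory} 57, 2011.
\bibitem{BM} M.~Bayati and A.~Montanari, ``The LASSO risk for Gaussian matrices,'' \emph{IEEE Trans. Inf. Theory} 58, 2012.
\bibitem{Sto} M.~Stojnic, ``A framework to characterize performance of LASSO algorithms,'' arXiv:1303.7291.
\bibitem{Gor} Y.~Gordon, ``On Milman's inequality and random subspaces which escape through a mesh in $\R^n$,'' in \emph{Geometric Aspects of Functional Analysis}, Springer, 1988.
\bibitem{TAH} C.~Thrampoulidis, E.~Abbasi and B.~Hassibi, ``Precise error analysis of regularized M-estimators in high dimensions,'' arXiv:1601.06233.
\bibitem{OH} S.~Oymak and B.~Hassibi, ``Sharp MSE bounds for proximal denoising,'' arXiv:1305.2714.
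\bibitem{MM} L.~Miolane and A.~Montanari, ``The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning,'' arXiv:1811.01212.
\bibitem{CMW} M.~Celentano, A.~Montanari and Y.~Wei, ``The Lasso with general Gaussian designs with applications to hypothesis testing,'' arXiv:2007.13716.
\bibitem{ZKSS} L.~Zhou, F.~Koehler, D.~Sutherland and N.~Srebro, ``Optimistic rates: a unifying theory for interpolation learning and regularization in linear regression,'' arXiv:2112.04470.
\bibitem{TLT} J.~Taylor, J.~Loftus and R.~J.~Tibshirani, ``Tests in adaptive regression via the Kac--Rice formula,'' arXiv:1308.3020.
\bibitem{Tian} X.~Tian Harris, S.~Panigrahi, J.~Markovic, N.~Bi and J.~Taylor, ``Selective sampling after solving a convex problem,'' arXiv:1609.05609.
\bibitem{MT} M.~McCoy and J.~Tropp, ``From Steiner formulas for cones to concentration of intrinsic volumes,'' \emph{Discrete Comput. Geom.} 51, 2014.
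\bibitem{ALW} D.~Amelunxen, M.~Lotz and J.~Walvin, ``Effective condition number bounds for convex regularization,'' arXiv:1707.01775.
\bibitem{MSS} A.~Marcus, D.~Spielman and N.~Srivastava, ``Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem,'' \emph{Ann. of Math.} 182, 2015.
\bibitem{Rei} R.~Reilly, ``On the Hessian of a function and the curvatures of its graph,'' \emph{Michigan Math. J.} 20, 1973.
\bibitem{AW} J.-M.~Aza\"is and M.~Wschebor, \emph{Level Sets and Extrema of Random Processes and Fields}, Wiley, 2009.
\bibitem{RW} R.~T.~Rockafellar and R.~J.-B.~Wets, \emph{Variational Analysis}, Springer, 1998.
\bibitem{Sch} R.~Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge University Press, 2014.
\end{thebibliography}

\end{document}
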